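\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathcal P}
\renewcommand{\S}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Tuning Curves of Metropolis-Hastings with Unimodal Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a random-walk Metropolis algorithm, plotted against its step size, is usually drawn as a curve with a single valley. We ask whether unimodality of the target makes this picture correct. On the line it does: up to constants that do not depend on the target, the relaxation time and every asymptotic variance equal $A\eps^{-2}$ plus a nondecreasing function of the step size $\eps$. In every dimension $d\ge2$ it does not, and both quantities can have arbitrarily many, arbitrarily deep valleys. For asymptotic variances we determine all possible curves in every dimension, up to constants. In particular, the highest possible ridge between two step sizes $r<R$ has relative height of order $(R/r)^{2(d-1)/(d+1)}$. The main idea is to split a test function at the level set whose diameter equals the step size.
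\end{abstract}

\noindent\textbf{MSC:} 60J05. \textbf{Keywords:} Metropolis-Hastings, unimodality, step size, asymptotic variance, spectral gap.

\section{Introduction}

To run the random-walk Metropolis algorithm \cite{Met,Has}, one must choose a step size $\eps$. Short steps make little progress, long steps are rejected, and somewhere between lies a range that is just right. This is known as the ``Goldilocks principle'' \cite{Ros}. It carries the tacit assumption that there is only one such range, at least for targets without separated modes.

Johndrow and Smith \cite{JS} proved quantitative mixing bounds for Metropolis-Hastings chains with unimodal targets, motivated by proposals whose scale is poorly matched to the target. Their bounds concern one step size at a time. Here we keep their class of targets, the densities that are unimodal along every line, and ask about all step sizes together. \emph{If the target is unimodal, is the efficiency of the algorithm a unimodal function of the step size? If not, which functions can it be?}

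Up to constants, the answer to the first question is yes on the line and no in the plane. For $M\ge2$, mix the uniform distributions on the two nested rectangles
\begin{equation}\label{EqExample}
[0,M]\times[0,M^{-2}]\quad\text{and}\quad[0,M]\times[0,1]
\end{equation}
in the proportions $1:M^{-1}$. This target is unimodal, and we show that its relaxation time is of order $\min\{M^3\eps,\,M^4/\eps\}$ for $1\le\eps\le M$. Both $\eps=1$ and $\eps=M$ beat $\eps=\sqrt M$ by a factor of order $\sqrt M$. Informally, the chain has two ways to cross the target. It can stay in the thin rectangle, which favors long steps, or make excursions into the thick one, which favors short steps. On the line this competition cannot arise, because a level set cannot be both long and thin.

Theorem \ref{ThmMain} answers the second question for asymptotic variances. To prove it, we write the Dirichlet form as an integral over the level sets of the target. Path arguments then compare two step sizes, and a splitting argument gives a further inequality that involves three. Finally, we construct targets showing that there are no other constraints.

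\subsection{Related Work}

Optimal scaling theory \cite{RGG} computes the dependence on the step size in a high-dimensional limit, and small-step asymptotics in fixed dimension are given in \cite{DLM}. Andrieu, Lee, Power and Wang \cite{ALPW} bound the spectral gap explicitly in terms of the step size for smooth, strongly log-concave targets. Livingstone and Zanella \cite{LZ} find the rate at which the gap vanishes as the step in one coordinate becomes too large.

Two lines of work are closest to our question. Sherlock and Roberts \cite{SR} compute the expected squared jump distance for elliptically symmetric unimodal targets, and give a spherically symmetric example in which this one-step criterion has two peaks. Chepelianskii, Majumdar, Schawe and Trizac \cite{CMST} study the relaxation rate for particular potentials, analytically and numerically, and identify a regime limited by diffusion and a regime limited by rejection; see also \cite{PCPT}. The case $d=1$ of Theorem \ref{ThmMain} establishes a two-regime description of this kind, up to constants, for every unimodal target and every observable. We know of no earlier single-valley theorem in this generality, and of no classification of the possible curves.

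Several of our tools are borrowed. Linear paths are due to Yuen \cite{Yuen} and were applied to unimodal targets in \cite{JS}. The integral over level sets comes from comparisons with slice sampling \cite{RU,PRSW}. The first inequality in \eqref{IneqTwoScales} is a Peskun-Tierney comparison \cite{Tie}, as used in \cite{LZ}. Lemma \ref{LemTents} is a standard discretization from interpolation theory \cite{BK}.

\section{Notation and Standing Assumptions}

Let $\mu$ be a probability measure on $\R^d$ with density $p$. We write $|K|$ for Lebesgue measure, $\|\cdot\|$ for the maximum norm, and $B_r(x)=\{y:\|y-x\|\le r\}$. Diameters are taken in the maximum norm, and cubes are parallel to the axes.

\begin{definition}
The density $p$ is \emph{unimodal} if all of the level sets $K_t=\{x:p(x)>t\}$, $t>0$, are convex.
\end{definition}

This is the level-set form of multivariate unimodality in \cite{JS}. We assume no smoothness, boundedness or tail condition on $p$. Level sets of measure zero play no role and are ignored throughout.

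\begin{assumption}\label{AssQ}
The kernel $\P_\eps$ is the Metropolis-Hastings kernel with target $\mu$ and proposal density $\eps^{-d}q((y-x)/\eps)$. Here $q$ is a fixed probability density on $\R^d$ that is bounded, isotropic and unimodal, with finite second moment.
\end{assumption}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends \emph{only on $d$ and $q$}, and $a\asymp b$ if $a\lesssim b\lesssim a$.

The relaxation time is $\trel(\eps)=(1-\lambda_\eps)^{-1}$, where $\lambda_\eps$ is the operator norm of $\P_\eps$ on the mean-zero functions in $L^2(\mu)$. The asymptotic variance of $g\in L^2(\mu)$ is
\begin{equation}\label{EqKV}
\sigma_g^2(\eps)=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{i=1}^n g(X_i)\Big)=\int\frac{1+\lambda}{1-\lambda}\,\nu_{g,\eps}(d\lambda)\in[0,\infty],
\end{equation}
where $(X_i)$ is the stationary chain and $\nu_{g,\eps}$ is the spectral measure of $g-\mu(g)$ under $\P_\eps$ \cite{KV}. A \emph{tuning curve} of $p$ is the function $\trel$ or any one of the functions $\sigma^2_g$.

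\begin{definition}
For $a\le b$, let $\S[a,b]$ be the class of functions $w:(0,\infty)\to[0,\infty)$ for which $\eps^{-a}w(\eps)$ is nondecreasing and $\eps^{-b}w(\eps)$ is nonincreasing.
\end{definition}

Apart from the zero function, these are the functions whose log-log plots have all slopes in $[a,b]$. Finally, put
\[
\beta_1=-2,\qquad\beta_d=d-1\quad\text{for }d\ge2.
\]

\section{Main Results}

\begin{theorem}\label{ThmMain}
Let $d\ge1$ and suppose that Assumption \ref{AssQ} holds.
\begin{enumerate}
\item[(a)] A tuning curve $v$ of a unimodal density on $\R^d$ is either infinite everywhere or finite everywhere. In the second case,
\begin{equation}\label{IneqThree}
v(\eps)\lesssim(\eps/r)^{\beta_d}\,v(r)+v(R)\qquad\text{whenever }r\le\eps\le R,
\end{equation}
and $v\asymp v_1+v_2$ on $(0,\infty)$ for some $v_1\in\S[-2,\beta_d]$ and $v_2\in\S[0,d]$.
\item[(b)] Conversely, let $v_1\in\S[-2,\beta_d]$ and $v_2\in\S[0,d]$, and let $I\subset(0,\infty)$ be a compact interval. There are a bounded, compactly supported unimodal density on $\R^d$ and a bounded function $g$ such that $\sigma^2_g\asymp v_1+v_2$ on $I$.
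\end{enumerate}
\end{theorem}

We stress that the constants in (b) do not depend on $I$, $v_1$ or $v_2$. When $d=1$, part (a) says that $v(\eps)\asymp A\eps^{-2}+v_2(\eps)$ for a number $A\ge0$ and a nondecreasing function $v_2$. When $d\ge2$, the term $v_1$ may rise and fall any number of times. The worst failure of the Goldilocks principle is as follows.

\begin{corollary}\label{CorRidge}
Every finite tuning curve $v$ of a unimodal density on $\R^d$ satisfies
\[
\sup_{r\le\eps\le R}v(\eps)\lesssim(R/r)^{2(d-1)/(d+1)}\max\{v(r),v(R)\}.
\]
For every $d$ and every $r<R$, there is a nonzero asymptotic variance for which the two sides are of the same order.
\end{corollary}

High ridges require elongated level sets.

\begin{theorem}\label{ThmRound}
Let $p$ be unimodal, and suppose that $(\diam K_t)^d\le\kappa|K_t|$ for all of its level sets. Then every finite tuning curve of $p$ satisfies
\[
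v(\eps)\lesssim\kappa\,v(r)+v(R)\qquad\text{whenever }r\le\eps\le R.
\]
\end{theorem}

In particular, spherically symmetric unimodal targets obey the Goldilocks principle up to constants in every dimension. Our last result shows that multiple valleys do not depend on a special choice of observable.

\begin{theorem}\label{ThmRel}
Let $d\ge2$, let $w$ be a nonzero function in $\S[-1,1]\cup\S[-2,d-3]$, and let $I\subset(0,\infty)$ be a compact interval. There are a unimodal density on $\R^d$ and a number $T>0$ such that $\trel\asymp Tw$ on $I$.
\end{theorem}

Taking $\log w$ to be a sawtooth in $\log\eps$ gives any number of valleys, all of the same order, separated by ridges of any prescribed height.

The classification in Theorem \ref{ThmMain} is complete for asymptotic variances. For relaxation times, Theorem \ref{ThmRel} realizes only some of the curves allowed by part (a), and we leave their exact classification open. Since all statements hold up to constants, they do not exclude shallow local minima on the line.

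\section{Proofs}

The first two subsections establish the inequalities satisfied by all tuning curves. The next three construct the examples, and the last assembles the results.

\subsection{Dirichlet Forms: From Short Steps to Long Steps}

For a bounded convex set $K$ of positive volume and $f\in L^2(K)$, define
\begin{align*}
D^K_\eps(f)&=\eps^{-d}\int_K\int_K\1\{\|x-y\|\le\eps\}\,(f(x)-f(y))^2\,dx\,dy,\\
U_K(f)&=\min_{a\in\R}\int_K(f-a)^2\,dx .
\end{align*}
Both quantities increase with $K$. We use the same notation in lower dimensions, with $d$ replaced by the dimension of $K$. Directly from the definitions,
\begin{align}
D^K_\eps(f)&=2\eps^{-d}|K|\,U_K(f)\qquad\text{if }\diam K\le\eps,\label{EqShort}\\
D^K_\eps(f)&\le4\int_K f(x)^2\,\eps^{-d}|K\cap B_\eps(x)|\,dx.\label{IneqCrude}
\end{align}
By convexity, $\eps^{-d}|K\cap B_\eps(x)|$ is nonincreasing in $\eps$ for each $x\in K$. The first lemma is the linear path argument.

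\begin{lemma}\label{LemPaths}
For $\eps\le R$,
\begin{equation}\label{IneqTwoScales}
(\eps/R)^dD^K_\eps(f)\le D^K_R(f)\lesssim(R/\eps)^2D^K_\eps(f).
\end{equation}
If $f$ is Lipschitz, then
\begin{equation}\label{IneqGrad}
D^K_\eps(f)\lesssim\eps^2\int_K|\nabla f|^2.
\end{equation}
If $K$ is a cube of side $\ell\ge\eps$, then
\begin{equation}\label{IneqPoinc}
U_K(f)\lesssim(\ell/\eps)^2D^K_\eps(f).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality in \eqref{IneqTwoScales} is immediate. Let $\omega(h)=\int_{K\cap(K-h)}(f(x+h)-f(x))^2dx$, so that $D^K_\eps(f)=\int_{\|z\|\le1}\omega(\eps z)\,dz$. Fix an integer $k\ge1$. If $x$ and $x+kh$ lie in $K$, then so do $x+h,\dots,x+(k-1)h$, and Cauchy-Schwarz gives $\omega(kh)\le k^2\omega(h)$. With $k=\lceil R/\eps\rceil$ we obtain
\[
D^K_R(f)\le2^dD^K_{k\eps}(f)\le2^dk^2D^K_\eps(f).
\]
Integrating $\nabla f$ along the segment from $x$ to $x+h$ gives $\omega(h)\le d\|h\|^2\int_K|\nabla f|^2$, and hence \eqref{IneqGrad}. For a cube of side $\ell$, \eqref{EqShort} gives $D^K_\ell=2U_K$, so \eqref{IneqPoinc} follows from \eqref{IneqTwoScales}.
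\end{proof}

For unimodal $p$, put
\[
D_\eps(f)=\int_0^\infty D_\eps^{K_t}(f)\,dt.
\]
Inequality \eqref{IneqTwoScales} holds for $D_\eps$ as well. The next lemma expresses every tuning curve in terms of this form.

\begin{lemma}\label{LemVar}
Let $p$ be unimodal. Put $N(f)=\Var_\mu(f)^{1/2}$ if $v=\trel$, and $N(f)=|\Cov_\mu(g,f)|$ if $v=\sigma^2_g$. Let $\tilde v(\eps)\in[0,\infty]$ be the best constant in the inequality
\[
N(f)^2\le\tilde v(\eps)\,D_\eps(f),\qquad f\in L^2(\mu).
\]
Then $v\asymp\tilde v$.
\end{lemma}

\begin{proof}
Since $p(x)\wedge p(y)=\int_0^\infty\1_{K_t}(x)\1_{K_t}(y)\,dt$, the Dirichlet form of $\P_\eps$ is
\[
\langle f,(I-\P_\eps)f\rangle_\mu=\frac12\int_0^\infty\int_{K_t}\int_{K_t}(f(x)-f(y))^2\,\eps^{-d}q\Big(\frac{x-y}\eps\Big)\,dx\,dy\,dt.
\]
Choose $\delta\in(0,1]$ with $q\ge\delta$ on $B_\delta(0)$. The Dirichlet form is at least $\frac12\delta^{d+1}D_{\delta\eps}(f)\gtrsim D_\eps(f)$. For the reverse bound, let $s(u)$ be the radius of the Euclidean ball $\{q>u\}$. By \eqref{IneqTwoScales}, the Dirichlet form is at most
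\[
\int_0^{\sup q}s(u)^dD_{s(u)\eps}(f)\,du\lesssim D_\eps(f)\int_0^{\sup q}\big(1+s(u)^{d+2}\big)\,du.
\]
The last integral is finite because $q$ is bounded with finite second moment. Thus $\langle f,(I-\P_\eps)f\rangle_\mu\asymp D_\eps(f)$.

Next we bound the spectrum away from $-1$. The function $k(z)=\delta\prod_i(1-|z_i|/\delta)_+$ is positive definite, and $k\le q$. Write $k_\eps=\eps^{-d}k(\cdot/\eps)$. Discarding rejected moves, and then using positive definiteness on each $K_t$, we get
\begin{align*}
\langle f,(I+\P_\eps)f\rangle_\mu&\ge\frac12\int_0^\infty\int_{K_t}\int_{K_t}(f(x)+f(y))^2k_\eps(x-y)\,dx\,dy\,dt\\
&\ge\frac12\int_0^\infty\int_{K_t}\int_{K_t}(f(x)-f(y))^2k_\eps(x-y)\,dx\,dy\,dt\\
&\gtrsim D_{\delta\eps/2}(f)\gtrsim\langle f,(I-\P_\eps)f\rangle_\mu.
\end{align*}
Hence $1+\lambda\gtrsim1-\lambda$, and so $1+\lambda\asymp1$, on the spectrum of $\P_\eps$. The claim for $\trel$ now follows from the variational formula for the spectral gap. By \eqref{EqKV}, $\sigma_g^2(\eps)\asymp\int(1-\lambda)^{-1}\nu_{g,\eps}(d\lambda)$. By the spectral theorem, this integral is the best constant $c$ in $\Cov_\mu(g,f)^2\le c\,\langle f,(I-\P_\eps)f\rangle_\mu$.
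\end{proof}

\subsection{Splitting at a Level Set}

Fix $\eps$. Call a convex set \emph{short} if its diameter is at most $\eps$, and \emph{long} otherwise. On a short set, increasing the step size only decreases the form, by \eqref{EqShort}. On a long set, we can improve the exponent $d$ in \eqref{IneqTwoScales}.

\begin{lemma}\label{LemLong}
If $K$ is long and $r\le\eps$, then
\[
D^K_r(f)\lesssim\min\Big\{(\eps/r)^{d-1},\ \frac{(\diam K)^d}{|K|}\Big\}\,D^K_\eps(f).
\]
\end{lemma}

\begin{proof}
Write $m(x,s)=|K\cap B_s(x)|$ and $\gamma=\sup_{x\in K}m(x,r)/m(x,\eps)$. For $x,y\in K$ with $\|x-y\|\le r$, average the inequality
\[
(f(x)-f(y))^2\le2(f(x)-f(z))^2+2(f(y)-f(z))^2
\]
over $z\in K\cap B_\eps(x)$, and then integrate over $x$ and $y$. In the first term, integrating out $y$ produces the factor $m(x,r)/m(x,\eps)\le\gamma$. In the second term, $\|y-z\|\le2\eps$ and $m(x,\eps)\ge2^{-d}m(x,2\eps)\ge2^{-d}m(y,\eps)$, so integrating out $x$ produces a factor of at most $2^d\gamma$. Therefore
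\[
r^dD^K_r(f)\lesssim\gamma\,\eps^dD^K_{2\eps}(f)\lesssim\gamma\,\eps^dD^K_\eps(f).
\]

We bound $\gamma$ in two ways. First, $m(x,\eps)\ge(\eps/\diam K)^d|K|$ and $m(x,r)\le(2r)^d$. This gives the second term in the minimum.

For the first term, we show that $\gamma\lesssim r/\eps$. Fix $x\in K$. Since $K$ is long, it contains a point $z$ with $\|z-x\|=\eps/2$. For $0\le t\le1/2$, the set $(1-t)(K\cap B_r(x))+tz$ has volume at least $2^{-d}m(x,r)$. It lies in $K\cap B_\eps(x)$ and in $B_r(x+t(z-x))$. As $t$ runs over the multiples of $5r/\eps$ in $[0,1/2]$, these sets are disjoint, and there are at least $\eps/(10r)$ of them. Hence $m(x,\eps)\gtrsim(\eps/r)\,m(x,r)$.
\end{proof}

A general target has both short and long level sets. The key lemma separates their effects by writing a test function as a sum of two parts, one controlled at all smaller step sizes and the other at all larger ones.

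\begin{lemma}\label{LemSplit}
Let $p$ be unimodal and $\eps>0$. Every $f\in L^2(\mu)$ can be written as $f=f^{(1)}+f^{(2)}$, with both terms in $L^2(\mu)$, so that for all $r\le\eps\le R$,
\[
D_r(f^{(1)})\lesssim(\eps/r)^{\beta_d}D_\eps(f),\qquad D_R(f^{(2)})\lesssim D_\eps(f).
\]
Under the hypothesis of Theorem \ref{ThmRound}, we also have $D_r(f^{(1)})\lesssim\kappa D_\eps(f)$.
\end{lemma}

\begin{proof}
It is enough to prove the bounds on each level set $K$. The level sets are nested, so every short one lies inside every long one. If none is long, take $f^{(1)}=0$ and use \eqref{EqShort}. We therefore assume that some level set is long. We will choose $f^{(1)}$ to be constant on all short level sets. On these, $D^K_r(f^{(1)})=0$ and $D^K_R(f^{(2)})=D^K_R(f)\le D^K_\eps(f)$, so only long $K$ need attention.

\smallskip
\emph{The case $d\ge2$.} If no level set is short, take $f^{(2)}=0$ and apply Lemma \ref{LemLong}. Otherwise let $A$ be the union of the short level sets, which is itself convex and short. Let $a$ be the Lebesgue average of $f$ over $A$. It exists because $A$ lies in a level set, on which $p$ is bounded below. Put $f^{(2)}=(f-a)\1_A$ and $f^{(1)}=f-f^{(2)}$.

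Let $K$ be a long level set and fix $x_0\in A$. For $x\in A$ and $R\ge\eps$,
\[
R^{-d}|K\cap B_R(x)|\le\eps^{-d}|K\cap B_\eps(x)|\le\eps^{-d}|K\cap B_{2\eps}(x_0)|.
\]
Also $\int_A(f-a)^2\le\int_A(f(x)-f(z))^2dx$ for every $z$. Hence \eqref{IneqCrude} gives
\[
D^K_R(f^{(2)})\le4\eps^{-d}\int_{K\cap B_{2\eps}(x_0)}\int_A(f(x)-f(z))^2\,dx\,dz\lesssim D^K_{3\eps}(f)\lesssim D^K_\eps(f).
\]
Taking $R=\eps$ and using the triangle inequality shows that $D^K_\eps(f^{(1)})\lesssim D^K_\eps(f)$. Both bounds for $f^{(1)}$ now follow from Lemma \ref{LemLong}.

\smallskip
\emph{The case $d=1$.} We ignore endpoints of intervals. Choose an interval $J_0$ of length $\eps$ that contains every short level set and lies in every long one, and let $J_k=J_0+k\eps$ for $k\in\mathbb Z$. Whenever $J_k$ lies in a level set, let $a_k$ be the Lebesgue average of $f$ over $J_k$.

Set $f^{(1)}=a_0$ on $J_{-1}\cup J_0\cup J_1$. On $J_k$, $k\ge2$, let $f^{(1)}$ pass linearly from $a_{k-2}$ to $a_{k-1}$, and use the mirror-image definition for $k\le-2$. The lag in the indices is deliberate: a long level set $K$ that meets $J_k$, $k\ge1$, contains all of $J_0,\dots,J_{k-1}$. Thus $f^{(1)}$ is well defined and Lipschitz on $K$, and depends there only on the values of $f$ in $K$.

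By Jensen's inequality, each of the relevant quantities
\[
\int_{J_0}(f-a_0)^2,\qquad\int_{K\cap J_k}(f-a_{k-1})^2\quad(k\ge1),\qquad\eps\,(a_{k-1}-a_{k-2})^2\quad(k\ge2)
\]
is at most $\eps^{-1}\int_{K\cap J_i}\int_{K\cap J_{i'}}(f(x)-f(y))^2\,dx\,dy$, where $(i,i')$ is $(0,0)$, $(k,k-1)$ or $(k-1,k-2)$ respectively. Sum over the cells that meet $K$, on both sides of $J_0$. With $f^{(2)}=f-f^{(1)}$, this gives
\[
\int_K(f^{(2)})^2+\eps^2\int_K|\nabla f^{(1)}|^2\lesssim D^K_{2\eps}(f)\lesssim D^K_\eps(f).
\]
Now \eqref{IneqCrude} gives $D^K_R(f^{(2)})\lesssim D^K_\eps(f)$, and \eqref{IneqGrad} gives $D^K_r(f^{(1)})\lesssim(r/\eps)^2D^K_\eps(f)$. The bound with $\kappa\ge1$ follows. Finally, $f^{(2)}\in L^2(\mu)$: integrate the last display over the long level sets, and note that $f^{(2)}=f-a_0$ on the short ones.
\end{proof}

\subsection{Tents and Boxes}

We turn to the constructions. After rescaling space, we may take $I=[1,M]$ with $M\ge2$. We first reduce a prescribed curve to finitely many pieces, each shaped like a tent on a log-log plot.

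\begin{lemma}\label{LemTents}
Let $a<b$ and let $w\in\S[a,b]$ be nonzero. There are points $M=e_0>e_1>\dots>e_J>0$ with $e_J\le1$, and positive numbers $\xi_j,\zeta_j$ with
\[
\xi_je_j^a=\zeta_je_j^b,\qquad\xi_{j+1}\le\xi_j/2,\qquad\zeta_{j+1}\ge2\zeta_j,
\]
such that the tents $\theta_j(\eps)=\min\{\xi_j\eps^a,\zeta_j\eps^b\}$ satisfy
\[
\max_j\theta_j\asymp\Big(\sum_j\sqrt{\theta_j}\Big)^2\asymp w\qquad\text{on }[1,M].
\]
\end{lemma}

\begin{proof}
Redefine $w(\eps)=w(1)\eps^{(a+b)/2}$ for $\eps<1$. The functions $\xi(\eps)=\eps^{-a}w(\eps)$ and $\zeta(\eps)=\eps^{-b}w(\eps)$ are continuous and monotone, and tend to $0$ and $\infty$ respectively as $\eps\to0$. Given $e_j$, let $e_{j+1}$ be the largest $e$ with $\xi(e)\le\xi(e_j)/2$ and $\zeta(e)\ge2\zeta(e_j)$. At $e=e_{j+1}$, one of these is an equality. Stop at the first $J$ with $e_J\le1$, which exists because $\xi(1)>0$. Put $\xi_j=\xi(e_j)$ and $\zeta_j=\zeta(e_j)$.

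Monotonicity gives $\theta_j\le w$ for all $j$. On $[e_{j+1},e_j]$, we have $w\le\xi_j\eps^a=2\theta_{j+1}$ if the first equality holds, and $w\le\zeta_{j+1}\eps^b=2\theta_j$ if the second does. On the same interval, each of the sequences $\theta_j,\theta_{j-1},\dots$ and $\theta_{j+1},\theta_{j+2},\dots$ decreases by a factor of at least $2$ per term. This bounds the sum.
\end{proof}

Our targets will be unnormalized finite sums $p=\sum_i\pi_i\1_{H_i}$, with $\pi_i>0$ and nested convex sets $H_i$. Such a function is unimodal, and $D_\eps=\sum_i\pi_iD^{H_i}_\eps$. The basic sets are boxes $\Omega\times C$, where $\Omega\subset\R^k$ and $C\subset\R^{d-k}$ are cubes. Write $x=(u,y)$ accordingly, let $\|\cdot\|_\Omega$ be the norm of $L^2(\Omega)$, and put
\[
f_C(u)=\frac1{|C|}\int_Cf(u,y)\,dy,\qquad W_C(f)=\frac1{|C|}\int_{\Omega\times C}(f-f_C)^2.
\]

\begin{lemma}\label{LemBox}
If $C'\subset C$ are cubes, then
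\begin{equation}\label{IneqNested}
\|f_{C'}-f_C\|_\Omega^2\le\frac{|C|}{|C'|}\,W_C(f).
\end{equation}
If $\Omega$ has side at least $\eps$ and $C$ has side at most $\eps$, then
\begin{equation}\label{EqBox}
D_\eps^{\Omega\times C}(f)\asymp|C|^2\eps^{k-d}\big(W_C(f)+D^\Omega_\eps(f_C)\big).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. For the second, the average of $(f(u,y)-f(u',y'))^2$ over $y,y'\in C$ equals $(f_C(u)-f_C(u'))^2$ plus the variances of $f(u,\cdot)$ and $f(u',\cdot)$ on $C$. Integrate over $\|u-u'\|\le\eps$, and use $\eps^k\le|\Omega\cap B_\eps(u)|\le(2\eps)^k$ for $u\in\Omega$.
\end{proof}

\subsection{Prescribing the Asymptotic Variance}

We realize each tent of $v_1$ by a wave along the middle one of three nested tubes. The wave can relax through the inner tube, at a cost proportional to $\eps^{d-1}$, or through the outer tube, at a cost proportional to $\eps^{-2}$. Each tent of $v_2$ is realized by a narrow peak. The two inner tubes taper towards the peaks, so that the two parts of the construction do not interfere.

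\begin{lemma}\label{LemBuildVar}
Theorem \ref{ThmMain}(b) holds for $I=[1,M]$.
\end{lemma}

\begin{proof}
Throughout, $1\le\eps\le M$ and $n=d-1$. Suppose first that $d\ge2$ and that $v_1,v_2$ are nonzero. Apply Lemma \ref{LemTents} to $v_1$ with $(a,b)=(-2,n)$ and to $v_2$ with $(a,b)=(0,d)$. Call the resulting points $e_k$ and $e'_0>\dots>e'_J$ respectively.

\smallskip
\emph{The target.} Put $\ell_k=(e_k^{n+2}\rho^{-n})^{1/2}$, where $\rho\in(0,1/2]$ is so small that $\ell_k^2\ge M^{n+2}$ for all $k$. Let $\ell=\sum_k\ell_k$, and divide $\Omega=[0,\ell]$ into intervals $I_k$ of lengths $\ell_k$. Let $o=(-L,0)\in\R\times\R^n$, where $L\ge2M$ is chosen below. Define
\begin{gather*}
C_1=[0,\rho]^n,\qquad C_2=[0,1]^n,\qquad C_3=[0,M]^n,\\
H_i=\conv\big(\{o\}\cup(\Omega\times C_i)\big)\quad(i=1,2),\qquad H_3=[-L,\ell]\times C_3.
\end{gather*}
Since $|H_2\cap B_{2M}(o)|\le2M(2M/L)^n$, we can fix $L$ so large that
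\begin{equation}\label{IneqTaper}
(1+\ell^2\rho^{-n})\,|H_2\cap B_{2M}(o)|\le M^{-n}.
\end{equation}
Choose $0<r_{-1}<r_0<\dots<r_J\le1/2$ and let $A_j=H_1\cap B_{r_j}(o)$. Define $m_0,\dots,m_J>0$ by $\sum_{i\ge j}m_i=M^{-n}(e_j')^d$. All of these sets are convex and nested, and we take
\[
p=\sum_{j=0}^J\frac{m_j}{|A_j|}\1_{A_j}+\ell^2\rho^{-n}\1_{H_1}+\1_{H_2}+M^{-n}\1_{H_3}.
\]
For each tent we will find bounded functions $G,F$ and a constant multiple $t$ of the tent such that $\int G=0$, $\int GF\ge1/2$, and
\begin{equation}\label{IneqPair}
\Big(\int Gf\Big)^2\lesssim t(\eps)D_\eps(f)\ \text{ for all }f,\qquad D_\eps(F)\lesssim\frac1{t(\eps)}.
\end{equation}

\smallskip
\emph{The tents of $v_1$.} Let $\varphi_k(u)$ be one full period of a sine wave on $I_k$, vanishing at the endpoints and outside $I_k$, with $\|\varphi_k\|_\Omega=1$. Put
\[
G=\varphi_k\1_{H_2},\qquad F=\varphi_k\,(1-\1_{H_1}),\qquad t(\eps)=\min\{(\eps/\rho)^n,(\ell_k/\eps)^2\}.
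\]
The two terms in the minimum agree at $\eps=e_k$, so $t$ is a multiple of the $k$th tent. Also $\int G=0$ and $\int GF=1-\rho^n\ge1/2$.

Suppose that $D_\eps(f)\le1$, and write $f_i=f_{C_i}$ and $W_i=W_{C_i}(f)$. Apply \eqref{EqBox} to $\Omega\times C_1$ and $\Omega\times C_2$ at scale $\eps$. Apply it to $\Omega\times C_3$ at scale $M$, and then use \eqref{IneqTwoScales}. This gives
\[
\ell^2D^\Omega_\eps(f_1)\lesssim(\eps/\rho)^n,\qquad W_2\lesssim\eps^n,\qquad W_3+D^\Omega_M(f_3)\lesssim(M/\eps)^2.
\]
By \eqref{IneqPoinc}, \eqref{IneqNested} and $\ell_k^2\ge M^{n+2}$, it follows that
\[
U_\Omega(f_1)+\|f_2-f_1\|_\Omega^2\lesssim(\eps/\rho)^n,\qquad U_{I_k}(f_3)+\|f_2-f_3\|_\Omega^2\lesssim(\ell_k/\eps)^2.
\]
Since $(\int Gf)^2=(\int\varphi_kf_2)^2\le U_{I_k}(f_2)$ is at most twice either left-hand side, the first bound in \eqref{IneqPair} holds.

For the second bound, $F$ vanishes on $H_1$, so only $H_2$ and $H_3$ contribute to $D_\eps(F)$. On these two sets, apply \eqref{IneqGrad} to $\varphi_k$ and \eqref{IneqCrude} to $\varphi_k\1_{H_1}$. Since $\int(\varphi_k\1_{H_1})^2=\rho^n$ and $|H_2\cap B_\eps(x)|\le2\eps$, we obtain
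\[
D_\eps(F)\lesssim(\eps/\ell_k)^2+\rho^n(\eps^{-n}+M^{-n})\lesssim1/t(\eps).
\]

\smallskip
\emph{The tents of $v_2$.} For $0\le j\le J$, let $h_j$ vanish outside $A_j$ and be constant on each of $A_{j-1}$ and $A_j\setminus A_{j-1}$, with $\int h_j=0$ and $\int h_j^2=1$. These functions are orthonormal. Put
\[
G=F=h_j,\qquad t(\eps)=M^n\min\{1,(\eps/e_j')^d\}.
\]
By \eqref{EqShort}, the set $A_i$ contributes $2m_i\eps^{-d}U_{A_i}(f)$ to $D_\eps(f)$. Moreover $U_{A_i}(f)\ge(\int h_jf)^2$ for $i\ge j$. The set $H_3\cap B_\eps(o)$ is a cube of side $\eps$ containing $A_j$, so \eqref{EqShort} also gives $D^{H_3}_\eps(f)\ge2(\int h_jf)^2$. Therefore
\[
D_\eps(f)\ge2M^{-n}\big((e_j'/\eps)^d+1\big)\Big(\int h_jf\Big)^2,
\]
which is the first bound in \eqref{IneqPair}. For the second, $U_{A_i}(h_j)=\1\{i\ge j\}$, so the sets $A_i$ together contribute $2M^{-n}(e_j'/\eps)^d$ to $D_\eps(h_j)$. By \eqref{IneqCrude} and \eqref{IneqTaper}, the contribution of $H_1,H_2,H_3$ is $\lesssim M^{-n}$.

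\smallskip
\emph{The observable.} List the tents of both curves as $\theta_i$, with associated triples $(G_i,F_i,t_i)$, and write $\theta_i=\alpha_i^2t_i$. By disjointness of supports and orthogonality of the $h_j$, we have $\int G_iF_{i'}=0$ for $i\ne i'$. Let $G_*=\sum_i\alpha_iG_i$. Testing with each $F_i$ for the lower bound, and using the triangle inequality for the upper bound, \eqref{IneqPair} yields
\[
\max_i\theta_i(\eps)\lesssim\sup_f\frac{(\int G_*f)^2}{D_\eps(f)}\lesssim\Big(\sum_i\sqrt{\theta_i(\eps)}\Big)^2.
\]
Both ends are of order $v_1+v_2$ by Lemma \ref{LemTents}. Let $Z=\int p$, and put $g=\sqrt Z\,G_*/p$ on $H_3$. By Lemma \ref{LemVar}, the middle term is of order $\sigma^2_g(\eps)$ for the density $p/Z$.

If $v_1$ or $v_2$ is zero, use arbitrary tents in its place and set the corresponding $\alpha_i$ to zero. If $d=1$, then $v_1$ is a multiple of $\eps^{-2}$. In that case omit $H_1$ and $H_2$, and take $H_3=[-M,M]$, $o=-M$ and $A_j=H_3\cap B_{r_j}(o)$. The treatment of $v_2$ is unchanged, with $n=0$. For $v_1$, use a single triple in which $G=F$ is the normalized sine wave on $[0,M]$ and $t(\eps)=(M/\eps)^2$. It satisfies \eqref{IneqPair} by \eqref{IneqPoinc} and \eqref{IneqGrad}.
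\end{proof}

\subsection{Prescribing the Relaxation Time}

For the relaxation time there is no observable to choose, so the whole curve must be encoded in the target. We use one box for each tent of $1/w$. The second case below turns the mixture-of-scales effect observed in \cite{SR} into a statement about the spectral gap, by placing the mixture in the cross-section of a long tube.

\begin{lemma}\label{LemBuildRel}
Theorem \ref{ThmRel} holds for $I=[1,M]$.
\end{lemma}

\begin{proof}
Let $1\le\eps\le M$. In both cases we take $p=\sum_{j=0}^J\eta_j|C_j|^{-1}\1_{\Omega\times C_j}$ with nested cubes $C_j$, and abbreviate $f_j=f_{C_j}$ and $W_j=W_{C_j}(f)$. Put $U(f)=\min_a\int(f-a)^2p$, so that $\trel(\eps)\asymp\sup_fU(f)/D_\eps(f)$ by Lemma \ref{LemVar}. The triangle inequality gives
\begin{equation}\label{IneqLayers}
U(f)\lesssim\sum_j\eta_j\big(W_j+\|f_j-f_0\|_\Omega^2+U_\Omega(f_0)\big).
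\end{equation}
Let $\varphi(u)$ be the first coordinate of $u$, centered on $\Omega$ and scaled so that $\|\varphi\|_\Omega=1$.

\smallskip
\emph{The case $w\in\S[-1,1]$.} Apply Lemma \ref{LemTents} to $1/w\in\S[-1,1]$, obtaining $\theta_j(\eps)=\min\{\xi_j/\eps,\zeta_j\eps\}$. Set $\eta_0=1$ and $\rho_0=\xi_0=M^2\zeta_0$, and define $\eta_j,\rho_j$ for $j\ge1$ by
\[
\eta_j\rho_{j-1}=\xi_j,\qquad\eta_j\rho_j=M^2\zeta_j.
\]
Then $\rho_j/\rho_{j-1}=M^2\zeta_j/\xi_j\ge4$ and $\eta_j/\eta_{j-1}=\xi_j/(M^2\zeta_{j-1})\le1/2$. Replacing $w$ by $Tw$ divides every $\rho_j$ by $T$ and leaves the $\eta_j$ unchanged, so we may assume that $\rho_J\le1$. Take $\Omega=[0,M]^{d-1}$ and $C_j=[0,\rho_j]$. By \eqref{EqBox},
\begin{equation}\label{EqLadder}
D_\eps(f)\asymp\frac1\eps\sum_j\eta_j\rho_j\big(W_j+D^\Omega_\eps(f_j)\big).
\end{equation}

Suppose that $D_\eps(f)\le1$. Then \eqref{EqLadder}, \eqref{IneqNested} and \eqref{IneqPoinc} give
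\[
\eta_jW_j\lesssim\frac\eps{\rho_j},\qquad\|f_j-f_{j-1}\|_\Omega^2\lesssim\frac\eps{\xi_j}\quad(j\ge1),\qquad U_\Omega(f_j)\lesssim\frac1{\zeta_j\eps}.
\]
The $\xi_j$ decrease geometrically, so $\|f_j-f_0\|_\Omega^2\lesssim\eps/\xi_j$. Consequently $U_\Omega(f_0)\lesssim1/\theta_j(\eps)$ for every $j$, and $\eta_j\|f_j-f_0\|_\Omega^2\lesssim\eps/\rho_{j-1}$ for $j\ge1$. Summing the geometric series in \eqref{IneqLayers} gives
\[
U(f)\lesssim\frac\eps{\rho_0}+\frac1{\max_j\theta_j(\eps)}\lesssim\frac1{\max_j\theta_j(\eps)},
\]
where we used $\theta_j(\eps)\le\xi_0/\eps=\rho_0/\eps$.

For the lower bound, choose $j$ with $e_{j+1}\le\eps\le e_j$, and let $f(u,y)=\varphi(u)\1\{y\le\rho_j\}$. The box $\Omega\times C_0$ alone shows that $U(f)\ge1$. By \eqref{IneqGrad}, $D^\Omega_\eps(\varphi)\lesssim(\eps/M)^2\le1$. For $i\le j$ we have $W_i=0$ and $f_i=\varphi$. For $i>j$ we have $W_i\le\rho_j/\rho_i$ and $f_i=(\rho_j/\rho_i)\varphi$. Thus \eqref{EqLadder} gives
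\[
D_\eps(f)\lesssim\eps\sum_{i\le j}\zeta_i+\frac{\rho_j}\eps\sum_{i>j}\eta_i\lesssim\zeta_j\eps+\frac{\xi_{j+1}}\eps=\theta_j(\eps)+\theta_{j+1}(\eps).
\]
Together, the two bounds show that $\trel\asymp1/\max_j\theta_j\asymp w$.

\smallskip
\emph{The case $w\in\S[-2,d-3]$.} Put $n=d-1$ and apply Lemma \ref{LemTents} to $1/w\in\S[2-n,2]$, obtaining $\theta_j(\eps)=\zeta_j\eps^2\min\{1,(e_j/\eps)^n\}$. Take $\Omega=[0,\ell]$ with $\ell\ge M$, $C_j=[0,e_j]^n$ and $\eta_j=\zeta_j$. Let $Z=\sum_j\eta_j$.

Write $s_j=\max\{\eps,e_j\}$. Using \eqref{IneqTwoScales}, then \eqref{EqBox} at scale $s_j$, and then \eqref{IneqPoinc}, we find for every $j$ that
\[
D_\eps(f)\gtrsim\zeta_j\Big(\frac\eps{s_j}\Big)^2\Big(\frac{e_j}{s_j}\Big)^n\Big(W_j+\frac{s_j^2}{\ell^2}U_\Omega(f_j)\Big)=\theta_j(\eps)\Big(\frac{W_j}{s_j^2}+\frac{U_\Omega(f_j)}{\ell^2}\Big).
\]
Suppose that $D_\eps(f)\le1$. Then $U_\Omega(f_j)\lesssim\ell^2/\theta_j(\eps)$. Moreover all $W_j$, and by \eqref{IneqNested} all $\|f_j-f_0\|_\Omega^2$, are bounded by a number $b$ that does not depend on $\ell$, $f$ or $\eps\in[1,M]$. By \eqref{IneqLayers}, $U(f)\lesssim Z(b+\ell^2w(\eps))$. Hence $\trel\lesssim Z\ell^2w$ on $[1,M]$ once $\ell$ is large enough.

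For the lower bound take $f(u,y)=\varphi(u)$, so that $U(f)=Z$. Since $(\varphi')^2=12/\ell^3$, the definition of $D_\eps$ gives $D_\eps(f)\lesssim\ell^{-2}\sum_j\theta_j(\eps)\lesssim\ell^{-2}/w(\eps)$. Thus $\trel\asymp Tw$ with $T=Z\ell^2$.
\end{proof}

Example \eqref{EqExample} is the first construction with $d=2$, $J=1$, $\xi_0=M^{-2}$, $\zeta_0=M^{-4}$ and $\xi_1=\zeta_1=M^{-3}$. Here $e_1=1$, $\rho_0=M^{-2}$, $\rho_1=1$ and $\eta_1=M^{-1}$, and the proof gives $\trel(\eps)\asymp\min\{M^3\eps,M^4/\eps\}$ on $[1,M]$.

\subsection{Proofs of the Main Results}

Theorem \ref{ThmMain}(b) and Theorem \ref{ThmRel} are Lemmas \ref{LemBuildVar} and \ref{LemBuildRel}, after rescaling.

For Theorem \ref{ThmMain}(a), Lemma \ref{LemVar} and \eqref{IneqTwoScales} give
\begin{equation}\label{IneqTwoCurves}
v(\eps)\lesssim(R/\eps)^2v(R),\qquad v(\eps)\lesssim(\eps/r)^dv(r)\qquad\text{for }r\le\eps\le R.
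\end{equation}
So $v$ is finite everywhere or nowhere. Suppose it is finite. Since $N$ is a seminorm, Lemmas \ref{LemVar} and \ref{LemSplit} give
\[
N(f)^2\lesssim v(r)D_r(f^{(1)})+v(R)D_R(f^{(2)})\lesssim\big((\eps/r)^{\beta_d}v(r)+v(R)\big)D_\eps(f).
\]
This proves \eqref{IneqThree}. The same argument with $\kappa$ in place of $(\eps/r)^{\beta_d}$ proves Theorem \ref{ThmRound}. Now define
\[
v_1(\eps)=\inf_{r>0}v(r)\max\{(\eps/r)^{-2},(\eps/r)^{\beta_d}\},\qquad v_2(\eps)=\inf_{R>0}v(R)\max\{1,(\eps/R)^d\}.
\]
Each class $\S[a,b]$ is closed under maxima and infima, so $v_1\in\S[-2,\beta_d]$ and $v_2\in\S[0,d]$. Taking $r=R=\eps$ shows that $v_1+v_2\le2v$. Conversely, for any $r$ and $R$, the sum of the two expressions being minimized is $\gtrsim v(\eps)$. This follows from \eqref{IneqThree} if $r\le\eps\le R$, and from \eqref{IneqTwoCurves} if $r>\eps$ or $R<\eps$. Hence $v\asymp v_1+v_2$.

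Finally, we prove Corollary \ref{CorRidge}. Let $h(\eps)=\min\{(\eps/r)^{d-1},(R/\eps)^2\}$. By \eqref{IneqThree} and \eqref{IneqTwoCurves}, $v(\eps)\lesssim h(\eps)\max\{v(r),v(R)\}$ on $[r,R]$. We have $h(r)=h(R)=1$, and the maximum of $h$ is $(R/r)^{2(d-1)/(d+1)}$. Sharpness is trivial for $d=1$. For $d\ge2$, it follows from Theorem \ref{ThmMain}(b) with $v_1=h$, $v_2=0$ and $I=[r,R]$. \qed

\end{document}
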